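\documentclass[a4paper,UKenglish,cleveref,autoref,thm-restate]{lipics-v2021}

\usepackage{amsmath,amssymb}

\hideLIPIcs
\nolinenumbers

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Safe}{\mathrm{Safe}}
\newcommand{\Flag}{\mathrm{Flag}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\ta}{\mathtt{a}}
\newcommand{\tb}{\mathtt{b}}
\newcommand{\tc}{\mathtt{c}}
\newcommand{\td}{\mathtt{d}}

\title{Boolean combinations of $\omega$-regular Eve-positional languages have no effective characterisation}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Boolean combinations of Eve-positional languages}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Automata over infinite objects}
\keywords{Positionality, omega-regular languages, monotone automata, undecidability}

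\begin{document}
\maketitle

\begin{abstract}
We prove that it is undecidable whether an $\omega$-regular language is a Boolean combination of $\omega$-regular Eve-positional languages. This holds already for prefix-independent inputs, whether or not the languages being combined are also required to be prefix-independent.

A language is Eve-positional if the existential player never needs memory to win a game with this objective. Colcombet and Idir characterised the $\omega$-regular ones by three local properties, which can be checked in the syntactic algebra. Our result shows that no effective characterisation survives closure under Boolean operations. In contrast, one can decide whether an $\omega$-regular language is a finite intersection of $\omega$-regular Eve-positional languages, and in the prefix-independent case each fixed level of the resulting difference hierarchy is decidable.

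The proof represents Eve-positional languages by monotone maps on finite chains, using a theorem of Casares and Ohlmann. It then encodes words in such a way that a cycle of these maps can observe only one of three prescribed projections.
\end{abstract}

%=====================================================================
\section{Introduction}\label{sec:intro}

\subsection*{Context}

In reactive synthesis, a controller is a winning strategy in a game. Two players, Eve and Adam, build an infinite path in an edge-labelled graph, and Eve wins if the label of the path belongs to a given language, her objective. The size of the controller depends on how much of the past she has to remember.

\medskip\noindent\textbf{Eve-positionality.}
An objective is \emph{Eve-positional} if Eve never has to remember anything. Among $\omega$-regular languages this class is now well understood: it has been characterised by automata~\cite{CO24} and by conditions on words~\cite{CI26,NP26}, and membership in it is decidable.

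\medskip\noindent\textbf{Boolean combinations.}
Specifications are usually assembled from simple requirements by conjunction, implication and negation, and these operations do not preserve Eve-positionality. Generalised B\"uchi, Streett and Muller conditions are all Boolean combinations of Eve-positional languages. It is natural to ask which languages can be assembled in this way.

The same question arises on the algebraic side. The classes of languages that correspond to varieties of finite algebras are closed under Boolean operations. Newman and Plummer~\cite{NP26} showed that no such class consists of Eve-positional languages and contains the B\"uchi condition. They also showed that all $\omega$-regular Eve-positional languages are star-free. Their Boolean closure thus lies between two classes that have effective algebraic characterisations, and one may expect it to have one too.

\subsection*{Contribution}

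We show that it has none. Below, two-counter machines are deterministic, start with empty counters, and may accept, reject or run forever.

\begin{restatable}{theorem}{MainTheorem}\label{thm:main}
From a two-counter machine $\cM$ one can compute a B\"uchi automaton for a prefix-independent language $L_\cM$ such that:
\begin{enumerate}
\item if $\cM$ rejects, then $L_\cM$ is a Boolean combination of prefix-independent $\omega$-regular Eve-positional languages;
\item if $\cM$ accepts, then $L_\cM$ is not a Boolean combination of $\omega$-regular Eve-positional languages.
\end{enumerate}
Hence it is undecidable whether a given prefix-independent $\omega$-regular language is a Boolean combination of $\omega$-regular Eve-positional languages, and also whether it is a Boolean combination of prefix-independent ones.
\end{restatable}

The alphabet is part of the input. Our second result shows that what cannot be computed is the number of alternations needed. Consider prefix-independent $\omega$-regular Eve-positional languages, and call their finite intersections \emph{closed}. Let $\cD_0=\{\emptyset\}$, and let $\cD_{n+1}$ consist of the languages $K\setminus L$ with $K$ closed and $L\in\cD_n$. The union of this \emph{difference hierarchy} is the Boolean closure of the closed languages.

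\begin{restatable}{theorem}{HullTheorem}\label{thm:hull}
It is decidable whether an $\omega$-regular language is a finite intersection of $\omega$-regular Eve-positional languages. It is decidable, given $n$ and a prefix-independent $\omega$-regular language $L$, whether $L\in\cD_n$.
\end{restatable}

It follows from the two theorems that this hierarchy is infinite, and that the least level containing a language has no computable bound in the size of its automaton.

We use two earlier results on games. The first one serves to prove that languages are Eve-positional.

\begin{theorem}[Colcombet and Idir \cite{CI26}]\label{thm:CI}
An $\omega$-regular $L\subseteq C^\omega$ is Eve-positional exactly when it has the following \emph{local preference properties}, where $u,u'\in C^*$, $v,v'\in C^+$ and $w,w'\in C^\omega$:
\begin{description}
\item[(P1)] $uw,u'w'\in L$ implies that $L$ contains $uw'$ or $u'w$;
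\item[(P2)] $uvw\in L$ implies that $L$ contains $uv^\omega$ or $uw$;
\item[(P3)] $u(vv')^\omega\in L$ implies that $L$ contains $uv^\omega$ or $u{v'}^\omega$.
\end{description}
\end{theorem}

The second one gives structure to an arbitrary Eve-positional language.

\begin{theorem}[Casares and Ohlmann, Proposition~11 in \cite{CO25}]\label{thm:CO}
Let $P$ be $\omega$-regular and Eve-positional, and let $\cB$ be a complete B\"uchi automaton whose language is included in $P$. One can add $\varepsilon$-transitions to $\cB$, keeping its language included in $P$, so that for all states $q,q'$ there is an accepting $\varepsilon$-transition from $q$ to $q'$ or an $\varepsilon$-transition from $q'$ to $q$.
\end{theorem}

This is the case of memory one and two priorities of the cited statement. The games of~\cite{CO25} may have $\varepsilon$-moves, and strategies in~\cite{CO24} are uniform. By~\cite{CO24,CI26}, neither convention changes the class of $\omega$-regular Eve-positional languages.

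\subsection*{Related works}

\noindent\textbf{Eve-positionality.}
Kopczy\'nski~\cite{Kop06} began the systematic study of prefix-independent Eve-positional languages and of their closure properties. The languages that we combine in the first item of \cref{thm:main} are his monotonic conditions. Ohlmann~\cite{Ohl23} explained positionality by monotone universal graphs, and Casares and Ohlmann~\cite{CO24,CO25} derived characterisations by automata. Conditions close to those of \cref{thm:CI} were found independently in~\cite{NP26}. The marked automata used below are a deterministic presentation of the $\varepsilon$-complete automata of~\cite{CO24,CO25} and of Idir's ordered B\"uchi automata~\cite{Idir26}. We claim no novelty for this representation, and \cref{thm:hull} follows from it by a standard approximation argument (see~\cite{CPP18}).

\medskip\noindent\textbf{Monotone maps.}
Languages of finite words with property (P1) are known as Ferrers languages~\cite{KP19}. The regular ones are recognised by monoids of monotone maps on finite chains. Describing the divisors of these monoids is a problem of Pin, studied for instance in~\cite{Hig95,RV98}. We make no claim about that problem. The syntactic semigroup of $L_\cM$ is such a divisor for \emph{every} machine $\cM$ (\cref{prop:finite-part}), so the undecidability proved here has a different source, which is specific to infinite words.

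\medskip\noindent\textbf{Undecidability.}
Encoding counter machines by piecewise linear maps goes back to Minsky and Conway~\cite{Min67,Con72}. Comparing the identity relation with a shifted successor relation is a familiar way to prove separation problems undecidable, see~\cite{Kop16}. The main work here is to make Eve-positional languages perform this comparison and prevent them from doing more.

\subsection*{Structure of the paper}

\Cref{sec:defs} fixes the terminology. \Cref{sec:hull} represents Eve-positional languages by monotone automata and proves \cref{thm:hull}. \Cref{sec:main} proves \cref{thm:main}.

%=====================================================================
\section{General definitions}\label{sec:defs}

\subsection{Words and languages}

Alphabets are finite. For $V\subseteq C$, the \emph{projection} $\pi_V$ erases the letters outside $V$. A language $L\subseteq C^\omega$ is \emph{prefix-independent} if $w\in L\Leftrightarrow uw\in L$ for all $u\in C^*$ and $w\in C^\omega$. Boolean combinations are finite. ``Almost all'' means all but finitely many.

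B\"uchi automata are non-deterministic, have one initial state, and accept by taking infinitely many accepting transitions. They recognise the \emph{$\omega$-regular} languages. A relation between words over disjoint alphabets $A_1$ and $A_2$ is \emph{rational} if it is $\{(\pi_{A_1}(u),\pi_{A_2}(u))\mid u\in R\}$ for a regular language $R$.

\subsection{Games and strategies}

An \emph{arena} is a directed graph without dead ends, whose edges are labelled in $C$ and whose vertices are divided between Eve and Adam. The owner of the current vertex chooses the next edge. Given $L\subseteq C^\omega$, a strategy of Eve \emph{wins} from a vertex if all the plays that it allows from this vertex are labelled in $L$. It is \emph{positional} if its choices depend on the current vertex only. The language $L$ is \emph{Eve-positional} if, in every arena and from every vertex, Eve has a positional winning strategy whenever she has a winning one. Games enter our proofs only through \cref{thm:CI,thm:CO}.

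\subsection{Monotone automata}

A \emph{monotone automaton} over $C$ is a finite chain of \emph{points} on which each letter $a$ acts as a non-decreasing map $y\mapsto y\cdot a$. The action extends to words. The \emph{trajectory} of $y$ on a word is the run that starts in $y$. For every word $v$, the sequence $(y\cdot v^i)_i$ is monotone. So if there are at most $n$ points, then $y\cdot v^n$ is fixed by $v$. The \emph{sum} of several monotone automata is obtained by placing their chains one above the other.

\begin{lemma}\label{lem:idempotent}
Let $S$ be a non-empty set of words closed under concatenation. In every monotone automaton, some $e\in S$ acts idempotently and satisfies $y\cdot se=y$ for all $s\in S$ and all points $y$ fixed by $e$.
\end{lemma}
\begin{proof}
Take an idempotent power $e$ of a word of $S$ whose image has minimal size. By minimality, $se$ permutes the image of $e$. A monotone permutation of a finite chain is the identity.
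\end{proof}

\noindent\textbf{Marked automata.}
A \emph{marked automaton} is a monotone automaton with a set of \emph{good} transitions $(y,a)$, such that $(y,a)$ is good whenever $y'\cdot a=y\cdot a$ for some $y'<y$. Thus, when two distinct trajectories merge, the upper one takes a good transition. A trajectory is \emph{successful} if it takes infinitely many good transitions. Note that
\begin{equation}\label{eq:progress}
\text{if $y\cdot v>y$, then the trajectory of $y$ on $v^\omega$ is successful,}
\end{equation}
because it reaches a fixed point of $v$ that is also the image of a lower point.

Let $L(\cA,y_0)$ be the set of words $uw$ such that some point $y\leqslant y_0\cdot u$ has a successful trajectory on $w$. The prefix-independent language $L(\cA)$ is defined in the same way, with no constraint on $y$.

\medskip\noindent\textbf{Sink automata.}
A \emph{sink automaton} is a monotone automaton whose least point $\bot$ is fixed by all letters. Let $\Safe(\cA)$ be the set of words that have a suffix on which some trajectory avoids $\bot$. Such languages are called \emph{monotonic}. If the good transitions are those leaving a point other than $\bot$, then $\Safe(\cA)=L(\cA)$. When we describe an automaton, each letter fixes the points for which nothing is specified.

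\begin{example}\label{ex:flag}
Let $U,D,Z\subseteq C$ with $U\cap D=\emptyset$. The sink automaton $\Flag(U,D,Z)$ has points $\bot<0<1$. Letters of $Z$ send $0$ to $\bot$, letters of $U\setminus Z$ send $0$ to $1$, and letters of $D$ send $1$ to $0$. Its monotonic language says that some suffix has no factor in $D(C\setminus U)^*Z$.

In particular, for $x,z\in S\subseteq C$, the automaton $\Flag(S\setminus\{x\},\{x\},\{z\})$ expresses that $xz$ occurs finitely often in the projection on $S$. The property that the letters of $Z$ occur finitely often is monotonic too, with two points.
\end{example}

%=====================================================================
\section{Intersections of Eve-positional languages}\label{sec:hull}

\begin{lemma}\label{lem:marked-positional}
For a marked automaton $\cA$, the languages $L(\cA,y_0)$ and $L(\cA)$ are $\omega$-regular and Eve-positional. In particular, so are monotonic languages.
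\end{lemma}
\begin{proof}
A B\"uchi automaton can guess the successful trajectory. We check the conditions of \cref{thm:CI} for $L=L(\cA,y_0)$. Let $y=y_0\cdot u$. Then $uw\in L$ if and only if $w\in L(\cA,y)$, and this last set grows with $y$. This gives (P1). It also gives (P2) when $y\cdot v\leqslant y$, and otherwise \eqref{eq:progress} does.

For (P3), by \eqref{eq:progress} we may assume $y\cdot v\leqslant y$ and $y\cdot v'\leqslant y$. If $u(vv')^\omega\in L$, there are then $z,z'\leqslant y$ with $z\cdot v=z'$ and $z'\cdot v'=z$, and this cycle has a good transition. If $z=z'$, the trajectory of $z$ on $v^\omega$ or on ${v'}^\omega$ is successful. Otherwise \eqref{eq:progress} applies to the smaller of $z$ and $z'$. The same argument proves (P3) for $L(\cA)$, where (P1) and (P2) follow from prefix-independence.
\end{proof}

Let $\cB$ be a complete B\"uchi automaton with initial state $q_0$, and let $\preccurlyeq$ be a total preorder on its states. We define a marked automaton $\cB_\preccurlyeq$. Its points are the classes $[q]$ of the preorder and a new least point $\bot$. The point $y\cdot a$ is the greatest class reached by an $a$-transition from a state $q$ with $[q]\leqslant y$, and is $\bot$ if there is none. The transition $(y,a)$ is good if a lower point has the same image, or if $\cB$ has an accepting $a$-transition from the class $y$ to the class $y\cdot a$. We write $L_\preccurlyeq=L(\cB_\preccurlyeq,[q_0])$.

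\begin{lemma}\label{lem:representation}
Let $L$ be the language of $\cB$. Every $L_\preccurlyeq$ contains $L$, and every $\omega$-regular Eve-positional $P\supseteq L$ contains some $L_\preccurlyeq$. In particular, every $\omega$-regular Eve-positional language is of the form $L(\cA,y_0)$.
\end{lemma}
\begin{proof}
Let $q_0q_1\cdots$ be an accepting run, and let $T_i$ be the trajectory started at position $i$ in $[q_i]$. Then $T_0\geqslant T_1\geqslant\cdots$. Since the chain is finite, there is $i$ such that all $T_j$ with $j\geqslant i$ eventually merge with $T_i$. If infinitely many of them start strictly below $T_i$, then $T_i$ is successful. Otherwise $T_i$ eventually follows the classes of the run, and is again successful. Hence $L\subseteq L_\preccurlyeq$.

Given $P$, add $\varepsilon$-transitions by \cref{thm:CO}, and let $q'\preccurlyeq q$ if $q'$ can be reached from $q$ by $\varepsilon$-transitions. This preorder is total, and if $[q']<[q]$ there is an accepting $\varepsilon$-transition from $q$ to $q'$. So a transition $(y,a)$ of $\cB_\preccurlyeq$ with $y\cdot a\neq\bot$ can be simulated from any state of $y$, and through an accepting transition if it is good. A jump to a lower class can be simulated as well. Thus the extended automaton accepts $L_\preccurlyeq$, and $L_\preccurlyeq\subseteq P$.
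\end{proof}

\HullTheorem*
\begin{proof}
Let $\overline L$ be the intersection of the finitely many $L_\preccurlyeq$. It is computable. By \cref{lem:marked-positional,lem:representation}, it is the intersection of all the $\omega$-regular Eve-positional supersets of $L$. The first problem thus amounts to testing $L=\overline L$.

Let $L$ be prefix-independent. Remove the unreachable states of $\cB$, and add a new initial state with non-accepting transitions on every letter to every state, itself included. This does not change the language. Now each non-empty word sends $[q_0]$ to the greatest point, so $L_\preccurlyeq=L(\cB_\preccurlyeq)$ is prefix-independent. Hence $\overline L$ is the least closed superset of $L$.

We claim that $L\in\cD_{n+1}$ if and only if $\overline L\setminus L\in\cD_n$, which gives the second algorithm. One direction follows from $L=\overline L\setminus(\overline L\setminus L)$. Conversely, let $L=K\setminus L'$ with $K$ closed and $L'\in\cD_n$. Then $\overline L\subseteq K$, so $\overline L\setminus L=\overline L\cap L'$, and $\cD_n$ is stable under intersection with closed languages.
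\end{proof}

Property (P3) is preserved by union, so the closed languages form a lattice. By Hausdorff's classical description of the Boolean algebra generated by a lattice of sets (see~\cite{CPP18}), $\bigcup_n\cD_n$ is their Boolean closure, as stated in the introduction.

%=====================================================================
\section{Boolean combinations of Eve-positional languages}\label{sec:main}

We now turn to the main result.
\MainTheorem*

The following example shows the phenomenon on which the proof is built.

\begin{example}
Consider the two words
\[
(x_0\,z_0\,\$\,x_1\,z_1\,\$)^\omega\qquad\text{and}\qquad(x_0\,z_1\,\$\,x_1\,z_0\,\$)^\omega .
\]
They have the same projection on $\{x_0,x_1,\$\}$. Their projections on $\{z_0,z_1,\$\}$ differ only by a shift. So no prefix-independent property of one of these projections distinguishes them. A finite automaton that sees all the letters does, by comparing indices.
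\end{example}

We use three alphabets $\Gamma$, $\Delta$ and $\Sigma$, each encoded in the next. The encoding of $\Delta$ in $\Sigma$ restricts the ways in which letters can move points (\cref{sec:syllables}). The encoding of $\Gamma$ in $\Delta$ uses this to confine every cycle to one projection (\cref{sec:views}). Over $\Gamma$ we then define two \emph{modes} that differ by a shift, as in the example (\cref{sec:language}). Finitely many properties of single projections tell the modes apart if the machine rejects (\cref{sec:reject}), but not if it accepts.

%---------------------------------------------------------------------
\subsection{Restricting the moves of letters}\label{sec:syllables}

A monotone automaton is \emph{short} if each letter sends each point to itself or to an adjacent point. Two letters \emph{cross} if there are adjacent points $y,y'$ such that one letter sends $y$ to $y'$ and the other sends $y'$ to $y$. They \emph{split} if they move some point in opposite directions. A letter never crosses or splits with itself.

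Fix an alphabet $\Delta$ and two families $X,S$ of subsets of $\Delta$ of size one or two, both containing all the singletons. A monotone automaton over $\Delta$ is \emph{admissible} if it is short, no pair in $X$ crosses, and no pair in $S$ splits.

The alphabet $\Sigma$ consists of $\Delta$, the \emph{openers} $\langle$ and $\langle_r$ for $r\in S$, and the \emph{closers} $\rangle$ and $\rangle_r$ for $r\in X$. A \emph{syllable} is an opener, a letter $g\in\Delta$ and a closer, such that $g$ belongs to each subscript present. The syllable $\langle g\rangle$ has \emph{content} $g$. All the other syllables are \emph{idle}, and have empty content. Contents extend to products of syllables.

We first show that admissible automata can be simulated over $\Sigma$.

\begin{lemma}\label{lem:lift}
Let $\cA$ be an admissible sink automaton. There are a sink automaton $\cA'$ over $\Sigma$, whose chain extends that of $\cA$ and has the same sink, and a retraction $z\mapsto[z]$ onto the chain of $\cA$, such that each syllable of content $u$ sends each point $z$ to $[z]\cdot u$.

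Consequently, a product of syllables with infinite content is in $\Safe(\cA')$ if and only if its content is in $\Safe(\cA)$.
\end{lemma}
\begin{proof}
Let the points of $\cA$ be $0,\dots,n$. Those of $\cA'$ are $0,\frac13,\frac23,\dots,n+\frac13$, and $[z]$ is the integer nearest to $z$. Writing $y=[z]$, the letters act as follows.
\begin{itemize}
\item The letters $\langle$ and $\rangle$ send $z$ to $y$.
\item The opener $\langle_r$ sends $z$ to $y-s/3$, where $s=\pm1$ is the direction in which letters of $r$ move $y$, and $s=0$ if none does. This is well defined because $r$ does not split.
\item Let $g\in\Delta$ send $y$ to $y+d$ in $\cA$. In $\cA'$, it sends $z$ to $y$ if $z=y-d/3$, and to $y+2d/3$ otherwise.
\item If a letter of $r$ moves an integer $i$ to $i\pm1$ in $\cA$, then the closer $\rangle_r$ sends the two points strictly between them to $i$. It sends every other $z$ to $[z]$. This is well defined because $r$ does not cross.
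\end{itemize}
Openers and closers are monotone. The letter $g$ is monotone on the points with a given value of $[z]$. The images for the values $y$ and $y+1$ could be out of order only if $g$ exchanged $y$ and $y+1$ in $\cA$, which is impossible.

The syllable $\langle g\rangle$ sends $z$ successively to $y$, $y+2d/3$ and $y+d$. With a closer $\rangle_r$ the last step returns to $y$. With an opener $\langle_r$, the letter $g$ already yields $y$, which all closers fix.
\end{proof}

Conversely, idle syllables can be inserted so as to make any automaton admissible.

\begin{lemma}\label{lem:derive}
Given finitely many marked automata over $\Sigma$, there is a product $E$ of idle syllables that acts idempotently in each of them and has the following property. Let $\theta(g)=E\langle g\rangle E$. For each given $\cA$, the fixed points of $E$, with $g$ acting as $\theta(g)$, form an admissible automaton $\cA^\theta$. Moreover each point $y$ of $\cA^\theta$ is either
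\begin{itemize}
\item \emph{active}: for all $g$, the trajectory of $y$ on $\theta(g)$ takes a good transition; or
\item \emph{inert}: for all $g$, this trajectory takes no good transition and ends in $y$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $s_1,\dots,s_l$ be the idle syllables. Apply \cref{lem:idempotent} to their non-empty products, in the sum of the given automata, to get a word $e$. Let $E=es_1es_2\cdots es_le$, which acts as $e$. Then $y\cdot sE=y$ for all idle $s$ and all $y$ in $\cA^\theta$. Write $y*g=y\cdot\langle g\rangle E$. We use repeatedly that $z\cdot w<z'\cdot w$ implies $z<z'$.

\emph{Shortness.} Let $y<y'$ be in $\cA^\theta$ and $r=\{g\}$. From $y\cdot\langle g\rangle_rE=y<y'=y'\cdot\langle_r\,g\rangle_rE$ we get $y\cdot\langle g<y'\cdot\langle_r\,g$. Reading $\rangle E$ gives $y*g\leqslant y'$. Symmetrically, $y*g\geqslant y'$ when $y'<y$.

\emph{Crossing.} Let $r=\{g,g'\}\in X$ and $y<y'$. From $y\cdot\langle g\rangle_rE<y'\cdot\langle g'\rangle_rE$ we get $y\cdot\langle g<y'\cdot\langle g'$, hence $y*g\leqslant y'*g'$. So $r$ does not cross.

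\emph{Splitting.} Let $g\in r\in S$. We have $y=y\cdot\langle_r\,g\rangle E$. So $y*g>y$ implies $y\cdot\langle\;>y\cdot\langle_r$, and $y*g<y$ implies the opposite inequality. These inequalities do not mention $g$, so $r$ does not split.

\emph{Active and inert points.} If the trajectory of $y$ on $E$ takes a good transition, then $y$ is active. Assume it does not. Then neither does the trajectory of $y$ on $sE$, for any idle $s$. Let $r=\{g\}$. The trajectories of $y$ on $\langle g\rangle_rE$ and on $\langle_r\,g\rangle_rE$ read the same letters after the first one, and both end in $y$. A merge would produce a good transition, so $y\cdot\langle\;=y\cdot\langle_r$. The trajectory on $\langle g\rangle E$ therefore has the same first transition as the one on $\langle g\rangle_rE$, and the same remaining transitions as the one on $\langle_r\,g\rangle E$. Hence $y$ is inert.
\end{proof}

%---------------------------------------------------------------------
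\subsection{Confining cycles to one projection}\label{sec:views}

Fix an alphabet $\Gamma$ of \emph{symbols} and a non-empty family of subsets of $\Gamma$, called \emph{views}. The alphabet $\Delta$ contains an \emph{announcement} $\dot x$ for each symbol $x$, and a \emph{copy} $x^V$ for each view $V\ni x$. We choose $X$ and $S$ so that the pairs of distinct letters allowed to cross or to split are exactly the following, where $V$ is a view and $x,z\in V$:
\[
\text{may cross:}\ \ \{x^V,z^V\},\ \{\dot x,x^V\};
\qquad\qquad
\text{may split:}\ \ \{x^V,z^V\},\ \{\dot z,x^V\}.
\]
The \emph{block} $\enc(x)$ is $\dot x$ followed by all the copies of $x$ in a fixed order. Symbols act on automata over $\Delta$ through the morphism $\enc$.

A word of $\Delta^\omega$ is \emph{well-formed} if, for each view $V$, its projection on $\{\dot x,x^V\mid x\in V\}$ has a suffix that is an infinite product of factors $\dot x\,x^V$. A word of $\Sigma^\omega$ \emph{spells} $\xi\in\Gamma^\omega$ if it has a suffix that is a product of syllables, whose content is well-formed and announces exactly the sequence $\xi$. For a prefix-independent $K\subseteq\Gamma^\omega$, let $\widehat K$ be the set of words that spell a word of $K$. It is prefix-independent, and effectively $\omega$-regular if $K$ is.

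A language over $\Gamma$ is \emph{visible} if it is $\Safe(\cA)$ for a short sink automaton $\cA$ in which the symbols outside some view act as the identity.

\begin{lemma}\label{lem:positive}
If $K$ is a Boolean combination of visible languages, then $\widehat K$ is a Boolean combination of monotonic languages.
\end{lemma}
\begin{proof}
Having a suffix that is a product of syllables is expressed by forbidding factors of length two, as in \cref{ex:flag}. Consider the two-point automaton over $\Delta$ in which every letter leads to $\bot$. Its simulation by \cref{lem:lift} expresses that the content is finite. By the same lemma, it now suffices to define the set of contents by a Boolean combination of languages $\Safe(\cA)$ with $\cA$ admissible.

A word is well-formed if and only if, for each view $V$, it announces infinitely many symbols of $V$, and eventually satisfies for all $x\in V$:
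\begin{itemize}
\item between two occurrences of $x^V$ there is an $\dot x$;
\item after $\dot x$, the letter $x^V$ occurs before the next announcement of a symbol of $V$.
\end{itemize}
The first requirement is the complement of the language of a two-point automaton. The two items are given by $\Flag(\{\dot x\},\{x^V\},\{x^V\})$ and $\Flag(\{x^V\},\{\dot x\},\{\dot z\mid z\in V\})$. In $\Flag(U,D,Z)$, crossing pairs come from $U\times D$ and splitting pairs from $U\times Z$. So all these automata are admissible.

Finally, let $\cA$ define a visible language with view $V$. Let $x^V$ act as $x$, and all the other letters of $\Delta$ as the identity. This automaton is admissible. In a well-formed word the copies for $V$ eventually reproduce the projection on $V$ of the announced sequence, so it tests whether this sequence is in $\Safe(\cA)$.
\end{proof}

For the converse we need to understand cycles. Write $u\approx_n v$ if $u$ and $v$ induce the same map in every monotone automaton with at most $n$ points. Two words $u,u'\in\Gamma^+$ are \emph{$n$-twins} if they contain the same symbols, including one from each view, and for each view $V$ there are $s,t\in V^*$ with
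\[
\pi_V(u)\approx_n st\qquad\text{and}\qquad\pi_V(u')\approx_n ts.
\]
This relation is symmetric. The factorisation is allowed to depend on $V$.

\begin{lemma}\label{lem:cycles}
Let $u,u'$ be $n$-twins. If $u$ fixes a point $y$ of an admissible automaton with at most $n$ points, then $u'$ fixes a point in the strongly connected component of $y$.
\end{lemma}
\begin{proof}
Call two adjacent points \emph{linked} if each is sent to the other by some copy. A \emph{region} is a maximal interval in which all adjacent points are linked. Regions are strongly connected. We prove two facts.

\emph{(a) If $v\in\Gamma^*$ fixes $z$, then $z\cdot v'$ is in the region of $z$ for every prefix $v'$ of $v$.}
The trajectory of $z$ on $\enc(v)$ is a closed walk on a chain, so for each of its moves it also makes the reverse move. Suppose that it moves from $z_1$ to $z_2$ on an announcement $\dot x$. The reverse move is made by a letter that crosses $\dot x$, hence by a copy of $x$. Two copies of $x$ may not split, so each copy of $x$ fixes $z_2$ or sends it to $z_1$. The next move therefore occurs in the same block and returns to $z_1$. Delete all such pairs of moves. This leaves the points at block boundaries unchanged, and yields a closed walk whose moves are all made by copies. That walk stays in one region.

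\emph{(b) For each region $I$ with at least two points there is a view $V$ such that all symbols outside $V$ fix all points of $I$.}
Copies for different views may neither cross nor split. So all the copies that make a move inside $I$ belong to the same view $V$. Let $z\in I$, and let $z'\in I$ be adjacent to it. Some copy for $V$ sends $z$ to $z'$, and some copy for $V$ sends $z'$ to $z$. A letter that moves $z$ splits with the former or crosses the latter. For $x\notin V$, no letter of $\enc(x)$ may do either.

Now let $I$ be the region of $y$. If $I=\{y\}$, then by (a) every symbol of $u$ fixes $y$, and so does $u'$. Otherwise take $V$ from (b), and the corresponding $s,t$. By (a) and (b), $y\cdot\pi_V(u)=y\cdot u=y$. So $st$ fixes $y$. The point $y'=y\cdot s$ is in $I$ by (a). It is fixed by $ts$, hence by $\pi_V(u')$. By (a) again, the prefixes of $\pi_V(u')$ keep $y'$ in $I$, where the other symbols have no effect. Thus $y'\cdot u'=y'$.
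\end{proof}

\begin{lemma}\label{lem:negative}
Let $K$ be prefix-independent. Assume that for every $n$ there are $n$-twins $u,u'$ with $u^\omega\in K$ and ${u'}^\omega\notin K$. Then $\widehat K$ is not a Boolean combination of $\omega$-regular Eve-positional languages.
\end{lemma}
\begin{proof}
Let $P_1,\dots,P_k$ be $\omega$-regular and Eve-positional. By \cref{lem:representation}, $P_i=L(\cA_i,y_i)$ for marked automata $\cA_i$. Take $E$ and $\theta$ from \cref{lem:derive}. For $\zeta\in\Delta^\omega$, we have $\theta(\zeta)\in P_i$ if and only if some trajectory of $\cA_i^\theta$, started at some position of $\zeta$ at or below the trajectory of $y_i\cdot E$, visits only active points.

Choose $v\in\Delta^*$ that sends each $y_i\cdot E$ to a point $z_i$ in a bottom strongly connected component of $\cA_i^\theta$. Such a word is obtained by treating the automata one after the other. Let $n$ bound their sizes, take $n$-twins $u,u'$ as in the statement, and set
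\[
w=\theta\bigl(v\,\enc(u)^\omega\bigr)\in\widehat K,
\qquad
w'=\theta\bigl(v\,\enc(u')^\omega\bigr)\notin\widehat K .
\]
It suffices to show that no $P_i$ distinguishes $w$ from $w'$.

If $z_i$ is active, then so are all the points reachable from it, since an inert point cannot be left. Both words are then in $P_i$. If $z_i$ is inert, then $w\in P_i$ if and only if $u$ fixes an active point below $z_i$, and similarly for $w'$ and $u'$. The strongly connected component of such a point consists of active points below $z_i$. So the two conditions are equivalent by \cref{lem:cycles}.
\end{proof}

%---------------------------------------------------------------------
\subsection{The language associated with a machine}\label{sec:language}

\noindent\textbf{Computations.}
Fix a two-counter machine $\cM$, and let its accepting and rejecting states loop forever. Assign distinct primes $\rho_s\geqslant7$ to its states $s$. The configuration with state $s$ and counters $x,z$ is represented by all the numbers $2^x3^z5^e\rho_s$. A positive integer is \emph{accepting} (\emph{rejecting}) if it is divisible by the prime of the accepting (rejecting) state.

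Let $Q=6\prod_s\rho_s$. A step of $\cM$ multiplies a representative by a rational number that depends only on its residue modulo $Q$, and whose denominator divides $Q$. We use the multiplier $1$ for integers that are not divisible by exactly one $\rho_s$, and we multiply all multipliers by a large fixed power of $5$. This defines a map $f$ on positive integers with $f(l)\geqslant3l$. Let $n_1$ represent the initial configuration, and let $n_{i+1}=f(n_i)$.

For positive integers $l_1,\dots,l_k$, let
\[
[l_1,\dots,l_k]=\mathtt1^{l_1}\,\mathtt2^{l_2}\,\mathtt0^{l_3}\,\mathtt1^{l_4}\cdots
\]
be the word with $k$ runs, the $i$th of which repeats the digit $i\bmod3$ exactly $l_i$ times. We write $h_i=[n_1,\dots,n_i]$, and $h_0$ is the empty word.

\medskip\noindent\textbf{Two relations.}
We consider words made of a \emph{header} in $\ta^+\tb^+\tc^+\td^+$ followed by a \emph{payload} in $\{\mathtt0,\mathtt1,\mathtt2\}^*$, and define two relations on them.
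\begin{itemize}
\item $R_0$ is equality.
\item A pair is in $R_1$ if each of the four runs of the first header is one letter longer than the corresponding run of the second header, and the two payloads are
\[
[n_1,\dots,n_6,f^6(l_1),\dots,f^6(l_k)]\qquad\text{and}\qquad[l_1,\dots,l_{k+6}]
\]
for some $k\geqslant0$, where $l_{k+1}$ is accepting and no $l_i$ is rejecting.
\end{itemize}
The ratio $f^6(l)/l$ depends only on $l\bmod Q^6$. A finite automaton can therefore produce a run of length $l$ and a run of length $f^6(l)$ simultaneously, while checking the residue of $l$. Hence $R_0$ and $R_1$ are effectively rational. We write their two components over disjoint copies $A_1$ and $A_2$ of $\{\ta,\tb,\tc,\td,\mathtt0,\mathtt1,\mathtt2\}$, called \emph{tracks}.

\medskip\noindent\textbf{The control graph.}
Take disjoint finite automata over $A_1\cup A_2$ defining $R_0$ and $R_1$, each with one initial and one final state. For $i=0,1$, add a transition $\tau_i$, labelled with a new letter $\$$, from the final state for $R_i$ to the initial state for $R_{1-i}$. Let $\Theta$ be the set of transitions of this graph. A \emph{session of type $i$} is a path from the initial state for $R_i$ up to and including the next $\tau_i$. Types alternate along infinite paths.

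\medskip\noindent\textbf{Symbols and views.}
Let $A=A_1\cup A_2\cup\{\$\}$ and $\Gamma=\Theta\cup A\cup(A\times\{0,1\})$. We call $(x,b)$ the \emph{echo} of $x$ with \emph{colour} $b$. There are three views:
\[
V_0=\Theta\cup A,\qquad
V_\kappa=\{x,\ (x,0),\ (x,1)\mid x\in A_\kappa\cup\{\$\}\}\quad(\kappa=1,2).
\]
A word of $\Gamma^\omega$ is \emph{valid} if it contains infinitely many $\$$ and:
\begin{itemize}
\item its projection on $V_0$ has a suffix $t_1x_1t_2x_2\cdots$, where $t_1t_2\cdots$ is a path of the control graph and $x_i$ is the label of $t_i$;
\item for $\kappa=1,2$, its projection on $V_\kappa$ has a suffix $x_1(x_1,b_1)\,x_2(x_2,b_2)\cdots$, where $b_{i+1}\neq b_i$ if and only if $x_i=\$$.
\end{itemize}
Both items amount to forbidding, from some point on, factors of length two in projections on subsets of a view. By \cref{ex:flag}, validity is a Boolean combination of visible languages.

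In a valid word, almost every session has all its letters echoed in the colour of its final $\$$. We call it the colour of the session. Colours alternate, and so do types. Hence almost all sessions of colour $0$ have the same type, which we call the \emph{mode} of the word. The view $V_0$ sees types but no colours, and the two other views see colours but no transitions. We define
\[
K_\cM=\{\text{valid words of mode }0\},\qquad L_\cM=\widehat{K_\cM}.
\]
Both languages are prefix-independent and effectively $\omega$-regular.

\begin{lemma}\label{lem:accept}
If $\cM$ accepts, then for every $n$ there are $n$-twins $u,u'$ with $u^\omega\in K_\cM$ and ${u'}^\omega\notin K_\cM$.
\end{lemma}
\begin{proof}
Let $n_{k+1}$ be accepting. No $n_i$ is rejecting, and for $l_i=n_i$ both payloads in the definition of $R_1$ equal $h_{k+6}$. Let $n\geqslant1$. Take a session of type $0$ with $\ta^n\tb^n\tc^n\td^n\,h_{k+6}$ on both tracks. Take a session of type $1$ with this word on track $2$, and with $\ta^{n+1}\tb^{n+1}\tc^{n+1}\td^{n+1}\,h_{k+6}$ on track $1$. Let $w_i^b$ be the session of type $i$ in which each transition is followed by its label and by the echo of colour $b$ of this label. Set
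\[
u=w_0^0\,w_1^1,\qquad u'=w_0^1\,w_1^0 .
\]
The words $u^\omega$ and ${u'}^\omega$ are valid, of modes $0$ and $1$. The words $u$ and $u'$ contain the same symbols and have the same projection on $V_0$. Let $\kappa\in\{1,2\}$. Since $v^n\approx_nv^{n+1}$ for all words $v$, we have $\pi_{V_\kappa}(w_0^b)\approx_n\pi_{V_\kappa}(w_1^b)$. So $s=\pi_{V_\kappa}(w_0^0)$ and $t=\pi_{V_\kappa}(w_0^1)$ satisfy $\pi_{V_\kappa}(u)\approx_nst$ and $\pi_{V_\kappa}(u')\approx_nts$.
\end{proof}

%---------------------------------------------------------------------
\subsection{Separating the modes when the machine rejects}\label{sec:reject}

We first show that the words $h_i$ can be identified by counting. A \emph{test} is a triple $(\lambda,p,q)$, where $p,q\geqslant1$ and $\lambda$ gives each digit a weight in $\{-1,0,1\}$. Weights extend additively to words. A payload \emph{passes} the test if the weights of its prefixes reach $p$, and do so without first reaching $-q$. If a word passes a test, so do its extensions.

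\begin{lemma}\label{lem:tests}
For each $i$ there is a finite set $\cT_i$ of tests, all passed by $h_{i+2}$, such that every payload passing them all begins with $h_i$.
\end{lemma}
\begin{proof}
Let $\cT_0=\emptyset$. For $i\geqslant1$, let $c$ be the last digit of $h_i$, and let $M=|h_i|$. Since $n_{j+1}\geqslant3n_j$, we have $|h_{i-1}|<n_i/2$ and $n_{i+2}\geqslant n_{i+1}>2M$. Let $\lambda$ give weight $1$ to $c$ and $-1$ to the two other digits. For a digit $b\neq c$, let $\lambda_b$ agree with $\lambda$ except that $\lambda_b(b)=0$. Put $H=\lambda(h_i)$ and $H_b=\lambda_b(h_i)$. Then $H_b-H$ is the number of occurrences of $b$ in $h_{i-1}$, and $|h_{i-1}|<H\leqslant H_b\leqslant M$. Define
\[
\cT_i=\cT_{i-1}\cup\{(\lambda,H,M)\}\cup\{(-\lambda_b,M,H_b+1)\mid b\neq c\}.
\]
The word $h_i$ passes $(\lambda,H,M)$, and reaches the weight $H$ only at its last letter. Along $h_{i+2}$ the weight $\lambda_b$ never exceeds $H_b$, and one of the last two runs brings it below $-M$. So $h_{i+2}$ passes $\cT_i$.

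Let $w$ pass $\cT_i$. By induction it begins with $h_{i-1}$. Let $s$ be its shortest prefix with $\lambda(s)=H$, and suppose that $w$ does not begin with $h_i$. Then $s$ is not a prefix of $h_i$, so it begins with $h_{i-1}c^jb$ for some $j<n_i$ and $b\neq c$. Hence $s$ has more occurrences of $b$ than $h_{i-1}$, and $\lambda_b(s)\geqslant H_b+1$. On all prefixes of $s$ we have $\lambda_b\geqslant\lambda>-M$. So $w$ does not pass $(-\lambda_b,M,H_b+1)$, a contradiction.
\end{proof}

A short automaton can perform a test, but it needs many letters to return to its starting point afterwards. The headers provide them. For a valid word $\xi$, let $\ell_\kappa(\xi)\in\{1,2,\dots,\infty\}$ be the limit inferior of the lengths of the header runs on track $\kappa$ in the sessions of colour $0$.

\begin{lemma}\label{lem:visible}
Let $\kappa\in\{1,2\}$ and $N\geqslant1$.
\begin{enumerate}
\item For valid $\xi$, the number $\min(\ell_\kappa(\xi),N)$ is determined by the membership of $\xi$ in finitely many visible languages.
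\item For each test $(\lambda,p,q)$ with $p+q\leqslant N$ there is a visible language with the following property. A valid $\xi$ with $\ell_\kappa(\xi)\geqslant N$ belongs to it if and only if, in almost all sessions of colour $0$, the payload on track $\kappa$ passes the test.
\end{enumerate}
\end{lemma}
\begin{proof}
In the automata below only the echoes of colour $0$ of the letters of $A_\kappa$ move points. We name them by the letters that they echo. All these automata are monotone and short.

For the first item, let $n\geqslant1$ and take the points $\bot<0<\dots<n+1$. The letters $\ta$ and $\tc$ decrement the points $1,\dots,n$. The letter $\tb$ increments the points $0,\dots,n$. The letter $\td$ sends $n+1$ to $n$ and $0$ to $\bot$. Suppose $\ell_\kappa(\xi)\geqslant n$, and consider late enough runs. A trajectory that avoids $\bot$ is at most $n$ after a run of $\td$, hence is at $0$ after the next run of $\ta$. If the following run of $\tb$ has length exactly $n$, the trajectory goes to $n$, then to $0$, then to $\bot$. If that run is longer, it goes to $n+1$, stays there during the run of $\tc$, and then goes to $n$. So the automaton tests whether almost all runs of $\tb$ are longer than $n$. Together with the three automata obtained by permuting $\ta,\tb,\tc,\td$ cyclically, it tells whether $\ell_\kappa(\xi)>n$. We use these automata for $n=1,\dots,N-1$.

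For the second item, take the points $-q<\dots<p$, with sink $-q$. On the points strictly between $-q$ and $p$, each digit adds its weight and $\ta$ subtracts $1$. The letter $\tb$ decrements the points $1,\dots,p$. A header whose runs have length at least $N$ sends $p$ to $0$, and all the other points to the sink. A payload sends $0$ to $p$ if and only if it passes the test. The claim follows.
\end{proof}

\begin{lemma}\label{lem:reject}
If $\cM$ rejects, then $K_\cM$ is a Boolean combination of visible languages.
\end{lemma}
\begin{proof}
Let $n_m$ be rejecting, and note that no $n_i$ is accepting. Let $N$ bound $p+q$ for all the tests in $\cT_0,\dots,\cT_{m+3}$. Take the finitely many visible languages given by \cref{lem:visible} for this $N$, these tests and both tracks. Validity is a Boolean combination of visible languages, so it suffices to show that these languages determine the mode of a valid word. Suppose that they do not distinguish a word $\xi$ of mode $0$ from a word $\xi'$ of mode $1$.

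By definition of $R_0$ and $R_1$, we have $\ell_1(\xi)=\ell_2(\xi)$ and $\ell_1(\xi')=\ell_2(\xi')+1$. The first item of \cref{lem:visible} then gives $\min(\ell_2(\xi')+1,N)=\min(\ell_2(\xi'),N)$. So $\ell_2(\xi')\geqslant N$, and all four numbers are at least $N$.

Say that a track of a word \emph{shows} $h$ if its payload begins with $h$ in almost all sessions of colour $0$. By \cref{lem:tests} and the second item of \cref{lem:visible}, for $i\leqslant m+3$,
\begin{equation}\label{eq:transfer}
\text{if a track of one of $\xi,\xi'$ shows $h_{i+2}$, then the same track of the other shows $h_i$.}
\end{equation}

Suppose that track $1$ of $\xi'$ shows $h_j$, where $6\leqslant j\leqslant m+5$. By \eqref{eq:transfer}, track $1$ of $\xi$ shows $h_{j-2}$. So does its track $2$, because $R_0$ is equality. By \eqref{eq:transfer} again, track $2$ of $\xi'$ shows $h_{j-4}$. With the notation of the definition of $R_1$, almost all sessions of colour $0$ in $\xi'$ thus satisfy
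\begin{equation}\label{eq:honest}
l_i=n_i\quad\text{for all }i\leqslant j-5 .
\end{equation}
Since $l_{k+1}$ is accepting and no $n_i$ is, they have $k\geqslant j-5$. As $f^6(n_i)=n_{i+6}$, track $1$ of $\xi'$ shows $h_{j+1}$.

Track $1$ of $\xi'$ shows $h_6$ by definition of $R_1$. By induction, \eqref{eq:honest} holds for $j=m+5$. Then $l_m=n_m$ is rejecting, which $R_1$ forbids.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
If $\cM$ rejects, then $L_\cM$ is a Boolean combination of monotonic languages by \cref{lem:reject,lem:positive}. These are prefix-independent, and they are $\omega$-regular and Eve-positional by \cref{lem:marked-positional}. If $\cM$ accepts, we apply \cref{lem:accept,lem:negative}. Finally, two-counter machines simulate Turing machines~\cite{Min67}, so no decidable set contains all the rejecting machines and no accepting one. An algorithm for either problem of the statement would give such a set.
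\end{proof}

We end by checking that the difference between the two cases cannot be detected by asking whether the syntactic semigroup comes from monotone maps.

\begin{proposition}\label{prop:finite-part}
For every machine $\cM$, the syntactic semigroup of $L_\cM$ is a quotient of a semigroup of monotone maps on a finite chain.
\end{proposition}
\begin{proof}
As $L_\cM$ is prefix-independent and $\omega$-regular, it suffices to give a monotone automaton such that the map induced by $u\in\Sigma^+$ determines whether $u^\omega\in L_\cM$. We take the sum of:
\begin{itemize}
\item the sink automata that define, by \cref{lem:positive}, the words spelling a valid word;
\item an automaton with constant maps that records the last letter;
\item the simulations, by \cref{lem:lift}, of $\Flag(\{g\},\{g'\},\emptyset)$ for all $g,g'\in\Delta$ that may cross.
\end{itemize}
We have $u^\omega\in\Safe(\cA)$ if and only if $u$ fixes a point other than $\bot$. So the first group tells whether $u^\omega$ spells a valid word. Assume it does, and consider $u^n$ for large $n$. If its last syllable is unfinished, complete it into an idle one, by letters that depend only on the last letter of $u$. The third group then tells which of $g,g'$ came last in the content.

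Let $x,z$ range over $\tau_0,\tau_1,\$,(\$,0),(\$,1)$, all of which occur infinitely often. For each view $V\ni x,z$ we know which of $x^V,z^V$ came last, and which of $\dot x,x^V$ came last. By well-formedness, this determines the order of the last announcements of these symbols within each view. From $V_0$ we get the type of the session ended by the last $\$$, and from $V_1$ its colour. Together they give the mode.
\end{proof}

%=====================================================================
\end{document}
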